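\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TV}{\operatorname{TV}}

\title{An elementary proof of the large sample theorem\\
for backward mean estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medical costs and similar processes can be studied near the end of life by
counting time backward from death. Chan and Wang (2010) estimated the mean of
such a backward process from left truncated and right censored data, and showed
that their estimator is uniformly consistent, asymptotically linear and
asymptotically Gaussian. We give a simpler proof of this theorem. One
integration by parts writes the estimation error exactly as the average of the
influence functions, except that one weight function is estimated. Doob's
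inequality shows that estimating it has a negligible effect. No linearization,
entropy bound or convergence rate for the product limit estimator is needed.
The argument extends to the right endpoint of the failure time distribution,
where the probability of being at risk tends to zero.
\end{abstract}

\section{Introduction}

The cost of care in the last year of life is recorded only for patients who are
seen to die. In a follow-up study these patients are a biased sample: early
deaths may occur before recruitment, and late deaths after the study has closed.
Building on the work of Huang and Louis (1998) on mark variables, Chan and Wang
(2010) removed the bias with product limit weights. Their Theorem~3.1 gives the
large sample behavior of the resulting mean function and is the basis of their
confidence bands.

Existing proofs of results of this kind mostly proceed by expansion. Chan and
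Wang linearize a marked cumulative hazard, the product limit estimator and a
normalizing constant, and then recombine the three terms. They draw on the
i.i.d.\ representation of the product limit estimator, a convergence lemma of
Lin et al.\ (2000), and the uniform strong law and functional central limit
theorem for manageable processes [Pollard (1990)]. S\'anchez Sellero, Gonz\'alez
Manteiga and Van Keilegom (2005) represent product limit integrals uniformly
over Vapnik--Chervonenkis classes, under stronger integrability conditions in
the right tail. Stute and Wang (2008) remove those conditions for truncation
without censoring, through a long sequence of $V$-statistic approximations.

Another line of work starts from exact identities, and it is the closest to
ours. For right censored data and one fixed integrand, Akritas (2000) combined
the martingale methods of Gill (1983) with identities of Efron and Johnstone
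(1990). Recently Mao (2026) found an exact representation of the Aalen--Johansen
estimator under right censoring, and controlled the remainder with a Donsker
class of functions of bounded variation.

In this paper we use a marked and truncated version of the identity behind
Akritas's approach. It produces the influence function of Chan and Wang directly
in its final form, and it leaves a single remainder. Both this remainder and
tightness are then handled by one short lemma, applied once in forward time and
once in backward time. The devices in the lemma, symmetrization and the writing
of a measure as an average of point masses, are classical, and the central limit
theorem for monotone processes is known [van der Vaart and Wellner (1996),
Example~2.11.16]. Treating a remainder by a finite partition and a variation
bound goes back to Breslow and Crowley (1974); see also Gill (1989). Our
contribution is to arrange these ideas into a complete proof that takes no limit
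theorem from survival analysis and no entropy or Donsker theorem from empirical
process theory.

Section~\ref{s2} recalls backward processes. Section~\ref{s3} describes the data
and the estimator, derives the identity and states the theorem.
Section~\ref{s4} gives an extension, and Section~\ref{s5} some closing remarks.
The proofs are completed in the appendices.

\section{Forward and backward processes}\label{s2}

Let $T$ be the time from an initial event to failure, and let $Y$ be a forward
process of bounded variation, such as accumulated cost. The backward process is
$V(u)=\int_{T-u}^T dY(s)$ for $0\le u\le\tau_0$. Thus $V(u)$ is the mass that a
random signed measure gives to $[0,u]$; using $[0,u)$ instead would change
nothing below. Write $A$ for the total variation of this measure on
$[0,\tau_0]$. For costs and counts, $V$ is nondecreasing and $A=V(\tau_0)$.

Fix $\tau_0\le t_1<t_2\le\tau_1$, where $\tau_1$ is the limit of follow-up, and
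let $J=[t_1,t_2)$. The estimand is
\[
\mu(u)=E\{V(u)\mid T\in J\}.
\]
Chan and Wang work with a density for $T$. We need only that $S(t)=P(T\ge t)$ is
continuous and that $D=S(t_1)-S(t_2)>0$. Put $\Lambda=-\log S$ and
$\Lambda^V(ds,u)=E\{V(u)\mid T=s\}\Lambda(ds)$. Integrals in $s$ run over $J$
unless another range is shown.

\section{Estimation}\label{s3}

\subsection{Data structure}

The truncation and censoring times satisfy $W\le C$, and $(W,C)$ is independent
of $(T,V)$. Let $X=\min(T,C)$, $\Delta=I(T\le C)$ and $\beta=P(T\ge W)>0$.
Variables with a subscript $i$ are i.i.d.\ draws from the conditional law given
$T\ge W$, and $V_i$ is observed when $\Delta_i=1$. Let
$N_i(s)=\Delta_iI(X_i\le s)$ and $R_i(s)=I(W_i\le s\le X_i)$, with averages $N$
and $R$ over $i\le n$. Then
\[
G(s):=ER_i(s)=S(s)K(s),\qquad K(s)=P(W\le s\le C)/\beta .
\]
We also use
\[
M_i(ds)=N_i(ds)-R_i(s)\Lambda(ds),\qquad
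M_i^V(ds,u)=V_i(u)N_i(ds)-R_i(s)\Lambda^V(ds,u).
\]
For a function $f(s,V)$, write $\bar f(s)=E\{f(s,V)\mid T=s\}$. Whenever the
integrands are nonnegative or absolutely integrable,
\begin{equation}\label{comp}
E\int h(s,W_1)f(s,V_1)\,N_1(ds)=E\int h(s,W_1)\bar f(s)R_1(s)\,\Lambda(ds),
\end{equation}
since by independence both sides equal
$\beta^{-1}\int E\{h(s,W)I(W\le s\le C)\}\bar f(s)\,P(T\in ds)$.

\subsection{Conditions}

We assume
\[
\text{(C1)}\quad E\{A^2I(T\in J)\}<\infty,\qquad\qquad
\text{(C2)}\quad \inf_{s\in J}G(s)>0 .
\]
These make the hypotheses of Chan and Wang explicit. For nondecreasing $V$, (C1)
follows from their condition $EV^2(\tau_0)<\infty$. For other $V$, their
condition has to be read as applying to the monotone parts of $V$, to which
their proof applies the functional central limit theorem, and this again gives
(C1). The literal reading cannot suffice: if $V(u)=\eta\min(u,\tau_0-u)$ with
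$\eta$ an independent Cauchy variable, then $V(\tau_0)=0$ but $\mu$ is
undefined.

For the supports of $(T,C,W)$ they refer to Wang (1991) without listing
conditions. Their proof replaces $1/R$ by $1/G$ uniformly in $s$, and (C2) is
the restriction that permits this. It is weakened in Section~\ref{s4}. Neither
$W$ nor $C$ needs a continuous distribution, and $V$ may have fixed jumps.

\subsection{The estimator and its error}

Let $\hat S$ be the left continuous product limit estimator started at $t_1$,
\[
\hat S(t)=\prod_{i:\ \Delta_i=1,\ t_1\le X_i<t}\Bigl(1-\frac1{nR(X_i)}\Bigr),
\qquad \hat D=\hat S(t_1)-\hat S(t_2).
\]
The estimator of Chan and Wang is
\begin{equation}\label{est}
\hat\mu(u)=\frac1n\sum_{i=1}^n\int\hat w(s)V_i(u)\,N_i(ds),\qquad
\hat w=\frac{\hat S}{\hat DR}.
\end{equation}
They start the product at time $0$, but the extra factors cancel in
$\hat S/\hat D$. The population version of $\hat w$ is $w=S/(DG)=1/(DK)$.

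Define
\begin{equation}\label{adef}
a(s,u)=\frac{E\{V(u)I(s\le T<t_2)\}+\mu(u)S(t_2)}{S(s)}
=\frac{H(s,u)}{DS(s)},
\end{equation}
where, as in Chan and Wang,
\[
H(s,u)=E\{V(u)I(s\le T<t_2)\}S(t_1)+E\{V(u)I(t_1\le T<s)\}S(t_2).
\]
The two expressions in \eqref{adef} agree because the two expectations in $H$
sum to $D\mu(u)$. In words, $a(s,u)$ is the mean of $V(u)$ among subjects alive
at $s$, when those who outlive $t_2$ are assigned the value $\mu(u)$. It is
continuous in $s$, and
\[
a(t_1,u)=a(t_2,u)=\mu(u),\qquad
a(ds,u)=a(s,u)\Lambda(ds)-\Lambda^V(ds,u).
\]
Consequently
\begin{equation}\label{zeta}
\zeta_i(ds,u):=M_i^V(ds,u)-a(s,u)M_i(ds)
=\{V_i(u)-a(s,u)\}N_i(ds)+R_i(s)\,a(ds,u).
\end{equation}
Suppose that $\hat D>0$ and that $R>0$ on $J$. Since
$\hat S(ds)=-\hat S(s)N(ds)/R(s)$, integration by parts gives
\begin{align*}
\frac1n\sum_{i=1}^n\int\frac{\hat S(s)}{R(s)}\,\zeta_i(ds,u)
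&=\hat D\hat\mu(u)+\int a(s,u)\,\hat S(ds)+\int\hat S(s)\,a(ds,u)\\
&=\hat D\hat\mu(u)+\bigl[\hat S(s)a(s,u)\bigr]_{t_1}^{t_2}
=\hat D\{\hat\mu(u)-\mu(u)\}.
\end{align*}
Hence, with no remainder,
\begin{equation}\label{id}
\hat\mu(u)-\mu(u)=\frac1n\sum_{i=1}^n\int\hat w(s)\,\zeta_i(ds,u).
\end{equation}
Putting $w$ in place of $\hat w$ turns the $i$th summand into
\[
\xi_i(u)=\int w(s)\,\zeta_i(ds,u)
=\frac1D\int\frac{S(s)M_i^V(ds,u)}{G(s)}
-\frac1{D^2}\int\frac{H(s,u)M_i(ds)}{G(s)},
\]
which is the influence function in the theorem of Chan and Wang.

\begin{theorem}[Chan and Wang (2010), Theorem 3.1]\label{main}
Under \textup{(C1)} and \textup{(C2)}, $\hat\mu\to\mu$ uniformly on
$[0,\tau_0]$ almost surely, and
\[
\sup_{0\le u\le\tau_0}\Bigl|n^{1/2}\{\hat\mu(u)-\mu(u)\}
-n^{-1/2}\sum_{i=1}^n\xi_i(u)\Bigr|=o_p(1).
\]
Moreover, $n^{1/2}(\hat\mu-\mu)$ converges weakly in $\ell^\infty[0,\tau_0]$ to
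a tight centered Gaussian process with covariance
\begin{align}\label{cov}
C_{t_1,t_2}(u,v)
={}&\frac1{D^2}\int\frac{S^2(s)}{G(s)}E\{V(u)V(v)\mid T=s\}\,\Lambda(ds)
\notag\\
&-\frac1{D^3}\int\frac{S(s)H(s,v)}{G(s)}\,\Lambda^V(ds,u)
-\frac1{D^3}\int\frac{S(s)H(s,u)}{G(s)}\,\Lambda^V(ds,v)\\
&+\frac1{D^4}\int\frac{H(s,u)H(s,v)}{G(s)}\,\Lambda(ds).\notag
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{appA}.

\section{Extension to the whole right tail}\label{s4}

Chan and Wang point out that a prevalent cohort may cover the whole right tail
of $T$, so that $E\{V(u)\mid T\ge\tau_0\}$ becomes estimable. In that case
$S(t_2)=0$, and (C2) fails. The same proof applies with a condition on $K$ in
place of the condition on $G$.

\begin{theorem}\label{ext}
Theorem~\ref{main} remains true, with integrals restricted to $\{S>0\}$, if
\textup{(C2)} is weakened to
\[
\kappa:=\inf\{K(s):s\in J,\ S(s)>0\}>0 .
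\]
\end{theorem}

The additional checks are in Appendix~\ref{appB}, which is not needed for
Theorem~\ref{main}. The condition on $K$ cannot simply be dropped. Take $W=0$,
$C$ uniform on $(0,t_2)$, $T$ exponential and $V(u)=u\eta$, with $\eta$ an
independent fair Bernoulli variable. For $u>0$ the variance, written in the form
\eqref{cov2} below, is at least a positive multiple of $\int ds/(t_2-s)=\infty$.

\section{Concluding remarks}\label{s5}

The saving comes from \eqref{id}, in which the estimated weight multiplies a sum
that is already centered. The weight therefore only has to converge and to keep
a bounded variation, and its own fluctuations never have to be computed. By
contrast, the sum in \eqref{est} is not centered, so a proof that starts there
needs a first order expansion of each of $\hat S$, $R$ and $\hat D$.

We have not treated designs in which $K$ tends to zero inside the support of $T$
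slowly enough for the variance to stay finite. They call for integrability
conditions rather than support restrictions, as in Akritas (2000) and Stute and
Wang (2008).

\appendix

\section{Appendix: Proof of Theorem \ref{main}}\label{appA}

Besides the law of large numbers, the multivariate central limit theorem and
Doob's inequalities, we use two textbook facts.

The first is the Glivenko--Cantelli argument: averages of i.i.d.\ monotone
processes with an integrable supremum converge uniformly, almost surely. (Take a
finite grid between whose points the mean varies by at most $\varepsilon$, apply
the strong law to the values and one-sided limits at the grid points, and use
monotonicity.)

The second is the criterion for weak convergence in $\ell^\infty$ [van der Vaart
(1998), Theorem~18.14]. Bounded processes converge weakly to a tight limit if
their finite-dimensional laws converge and, for all $x,\varepsilon>0$, the index
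set has a finite partition for which the probability of an oscillation of at
least $x$ within some cell has limit superior at most $\varepsilon$.

For a finite signed measure $\nu$ on the plane, let $|\nu|$ be its variation
measure, and let $\|\nu\|_B=\sup|\nu(Q)|$, the supremum being over products of
intervals $Q\subset B$. For a strip $B$ this is measurable, by approximation
with rectangles that have rational corners.

\begin{lemma}\label{strips}
Let $\nu_i$ be i.i.d.\ random signed measures on $\mathbb R^2$ with mean zero
and $E\{|\nu_1|(\mathbb R^2)^2\}<\infty$, and let
$Z_n=n^{-1/2}\sum_{i\le n}\nu_i$. For each $\varepsilon>0$, finitely many
vertical lines cut the plane into open strips $B_j$ such that
\[
\limsup_n E\max_j\|Z_n\|_{B_j}\le\varepsilon .
\]
By symmetry, the same holds with horizontal lines.
\end{lemma}

\begin{proof}
Let $e_i$ be independent fair signs. For fixed signed measures $\lambda_i$ with
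$c_i=|\lambda_i|(\mathbb R^2)$, we claim that
\begin{equation}\label{doob}
E\Bigl\|\sum_{i\le n}e_i\lambda_i\Bigr\|_{\mathbb R^2}^4
\le c\Bigl(\sum_{i\le n}c_i^2\Bigr)^2,
\end{equation}
with $c$ an absolute constant. Each $\lambda_i$ is an average of point masses of
size $\pm c_i$. By Jensen's inequality and the symmetry of $e_i$, we may
therefore take $\lambda_i$ to be a mass $c_i$ at one point $(s_i,u_i)$. The mass
of a rectangle is then a signed sum of four values of
$F(s,u)=\sum_ie_ic_iI(s_i\le s,\,u_i\le u)$. Now $\max_u|F(s,u)|$ is a
submartingale in $s$, and $F(\infty,u)$ is a martingale in $u$. Doob's
inequality, used twice, proves the claim:
\[
E\max_{s,u}F(s,u)^4\le(4/3)^8E\Bigl(\sum_ie_ic_i\Bigr)^4
\le3(4/3)^8\Bigl(\sum_ic_i^2\Bigr)^2 .
\]

Subtracting independent copies of the $\nu_i$ makes them symmetric and, by
Jensen's inequality, can only increase $E\max_j\|Z_n\|_{B_j}$. This gives the
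first inequality below. For the second, bound the maximum by the $\ell^4$ norm,
condition on the $\nu_i$, and apply \eqref{doob} to their restrictions to each
strip. With $c_{ij}=|\nu_i|(B_j)$,
\[
E\max_j\|Z_n\|_{B_j}
\le2E\max_j\Bigl\|n^{-1/2}\sum_ie_i\nu_i\Bigr\|_{B_j}
\le2E\Bigl\{c\sum_j\Bigl(\frac1n\sum_ic_{ij}^2\Bigr)^2\Bigr\}^{1/4}.
\]
By the law of large numbers in $L^1$, the right side tends to
$2\{c\sum_j(Ec_{1j}^2)^2\}^{1/4}$. Finally, $Ec_{1j}^2\le\gamma(B_j)$ for the
finite measure $\gamma(B)=E\{|\nu_1|(\mathbb R^2)\,|\nu_1|(B)\}$. Given
$\delta>0$, place the lines at quantiles of the first marginal of $\gamma$, so
that every open strip has $\gamma(B_j)\le\delta$. The limit is then at most
$2\{c\delta\gamma(\mathbb R^2)\}^{1/4}$.
\end{proof}

\paragraph{Consistency.}
Almost surely $R\to G$ uniformly, because
$R_i(s)=I(W_i\le s)-I(X_i<s)$. By (C2), the Glivenko--Cantelli argument and
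\eqref{comp},
\[
-\log\hat S(t)=\{1+o(1)\}\int_{[t_1,t)}\frac{N(ds)}{G(s)}
\longrightarrow\Lambda(t)-\Lambda(t_1)
\]
uniformly on $[t_1,t_2]$. So $\hat S\to S/S(t_1)$ uniformly, and \eqref{id}
holds for all large $n$. Write $\TV$ for total variation on $J$. Since
$\TV(\hat S)\le1$ and $\TV(R)\le2$, almost surely
\begin{equation}\label{weights}
\sup_J|\hat w-w|\to0,\qquad \Gamma:=\limsup_n\TV(\hat w-w)<\infty .
\end{equation}
Replacing $\hat w$ by $w$ in \eqref{est} changes $\hat\mu(u)$ by at most
\begin{equation}\label{swap}
\frac1n\sum_{i=1}^n\int|\hat w(s)-w(s)|\,A_i\,N_i(ds),
\end{equation}
which tends to zero almost surely. What remains is an i.i.d.\ average, with mean
$\mu(u)$ by \eqref{comp}. It converges uniformly in $u$ by the
Glivenko--Cantelli argument applied to the two monotone parts of $V$.

\paragraph{Asymptotic linearity.}
Define signed measures on $J\times[0,\tau_0]$ by
$\nu_i(ds\times[0,u])=\zeta_i(ds,u)$. They have mean zero by \eqref{comp}. Let
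$a^*(s)$ be the function \eqref{adef} computed with $A$ in place of $V(u)$, also
inside $\mu$, and put $f^*(s,V)=A+a^*(s)$. Then
\begin{equation}\label{mass}
|\nu_i|(\mathbb R^2)\le\int f^*(s,V_i)\,N_i(ds)
+\int\overline{f^*}(s)R_i(s)\,\Lambda(ds).
\end{equation}
Under (C2) we have $S(t_2)>0$, so the right side is at most $A_iI(T_i\in J)$
plus a constant. It is square integrable by (C1), and Lemma~\ref{strips}
applies.

Take vertical lines as in the lemma. Almost surely they carry no
$|\nu_i|$-mass, because $S$ is continuous. They cut $J$ into intervals $J_j$,
and we fix a point $s_j$ in each. For a function $g$ and a signed measure
$\lambda$ on $J_j$, summation by parts gives
\[
\Bigl|\int_{J_j}g\,d\lambda\Bigr|\le\{|g(s_j)|+\TV_{J_j}(g)\}
\sup_{J'\subset J_j\text{ an interval}}|\lambda(J')| .
\]
(On each side of $s_j$, split $g-g(s_j)$ into its monotone parts and integrate
over their level sets, which are intervals.) With $g=\hat w-w$, identity
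\eqref{id} shows that the supremum in the theorem is
\[
\rho_n=\sup_u\Bigl|\int g(s)\,Z_n(ds\times[0,u])\Bigr|
\le\Bigl\{\sum_j|g(s_j)|+\TV(g)\Bigr\}\max_j\|Z_n\|_{B_j}.
\]
By \eqref{weights}, the factor in braces has limit superior $\Gamma$, whichever
lines were chosen. Hence, for $x,y>0$, Markov's inequality gives
\[
\limsup_nP(\rho_n>x)\le P(\Gamma\ge y)+y\varepsilon/x .
\]
Let $\varepsilon\to0$ and then $y\to\infty$ to obtain $\rho_n=o_p(1)$.

\paragraph{Weak convergence.}
Apply Lemma~\ref{strips} to the measures $w(s)\nu_i(ds,du)$, now with horizontal
lines. The increment of $n^{-1/2}\sum_i\xi_i$ from $u$ to $v$ is the mass that
their normalized sum gives to $J\times(u,v]$. So the heights of the lines, taken
as singletons, and the open intervals between them give the partition of
$[0,\tau_0]$ required by the criterion above. The finite-dimensional laws
converge by the central limit theorem, and the limit is Gaussian with covariance
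$E\{\xi_1(u)\xi_1(v)\}$.

\paragraph{Covariance.}
With $f(s,V)=w(s)\{V(u)-a(s,u)\}$ we have $\xi_1(u)=U-L$, where
\[
U=\int f(s,V_1)\,N_1(ds),\qquad L=\int\bar f(s)R_1(s)\,\Lambda(ds).
\]
Put $h(s,W)=\int_{J\cap[W,s]}\bar f\,d\Lambda$, so that $L=h(X_1,W_1)$. By
\eqref{comp} and the continuity of $\Lambda$,
\begin{equation}\label{iso}
E(UL)=E\int hf\,dN_1=E\int h\bar fR_1\,d\Lambda=\tfrac12EL^2 .
\end{equation}
Thus $E(U-L)^2=EU^2=\int\overline{f^2}\,G\,d\Lambda$. The same computation
applies to sums of such functions $f$, so polarization gives
\begin{equation}\label{cov2}
E\{\xi_1(u)\xi_1(v)\}=\int\frac{S^2(s)}{D^2G(s)}
E\bigl[\{V(u)-a(s,u)\}\{V(v)-a(s,v)\}\bigm|T=s\bigr]\,\Lambda(ds).
\end{equation}
Multiplying out, with $a=H/(DS)$, yields the four terms of \eqref{cov}. \qed

\section{Appendix: Proof of Theorem \ref{ext}}\label{appB}

If $S(t_2)>0$, then (C2) holds. Otherwise lower $t_2$ to the first zero of $S$,
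which almost surely changes none of $\mu$, $\hat\mu$ and $\xi_i$. Put
$\hat k=\hat S/\max(R,1/n)$ and $\hat w=\hat k/\hat D$; this does not alter
\eqref{est}. The function $w=1/(DK)$ is still bounded and of bounded variation.
Condition (C2) was used only for the square integrability of \eqref{mass}, for
\eqref{weights} and for \eqref{id}. We take these in turn.

\paragraph{Square integrability.}
Now $a^*(s)=E(A\mid T\ge s)$. Hardy's inequality
$\int_0^b(x^{-1}\int_0^x\phi)^2dx\le4\int_0^b\phi^2$, in the variable $x=S(s)$,
gives $E\{a^*(T)^2I(T\in J)\}\le4E\{A^2I(T\in J)\}$. So the first term of
\eqref{mass} is square integrable. For $f=f^*I(s\le t)$ with $t<t_2$, the
variable $L$ is bounded, and \eqref{iso} with the Cauchy--Schwarz inequality
gives $EL^2\le4EU^2$. Letting $t\uparrow t_2$ shows that the second term is
square integrable too. The covariance computation therefore also converges
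absolutely.

\paragraph{The weights.}
The argument of Appendix~\ref{appA} gives $\hat k\to w$ uniformly on $[t_1,t]$
for each $t<t_2$. Also $\hat D\to1$, since $1-\hat S(t)\le\hat D\le1$. We show
that $\hat k$ and its variation remain bounded almost surely. This suffices: the
bound on $\rho_n$ used convergence only at the points $s_j$, and \eqref{swap}
tends to zero on splitting the integral at $t$ and letting $t\uparrow t_2$.

Let
\[
\chi_i=(1-\Delta_i)I(X_i\in J),\qquad r_i=\#\{j\le n:W_j\le X_i<X_j\},\qquad
\Theta_n=\sum_{i=1}^n\frac{\chi_i}{1+r_i}.
\]
The nonnegative step function $\hat k$ does not increase at an entry. Nor does
it increase at a failure, which is almost surely untied and multiplies $\hat S$
and $R$ by the same factor. If $d$ simultaneous censorings leave $r$ subjects at
risk, then $\hat k$ is multiplied by $(r+d)/\max(r,1)\le e^{2d/(1+r)}$. By
induction over the jumps, $\hat k(t_1)$ plus the sum of the upward jumps is at
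most $\hat k(t_1)e^{2\Theta_n}$. Hence both $\sup\hat k$ and $\TV(\hat k)$ are
at most $2\hat k(t_1)e^{2\Theta_n}$.

Given subject~1, $r_1$ is binomial with parameters $n-1$ and $p=G(X_1+)$, so
$1/(1+r_1)$ has conditional mean at most $1/(np)$. If $\chi_1=1$, then
$p\ge\kappa S(C_1)$. Therefore
\begin{equation}\label{theta}
E\Theta_n\le E(\chi_1/p)
\le\frac1{\kappa\beta}E\frac{I(C\in J,\ T>C)}{S(C)}\le\frac1{\kappa\beta}.
\end{equation}
To make the bound almost sure we use a reverse supermartingale, as Stute and
Wang (1993) did for Kaplan--Meier integrals. Delete one of the $n$ subjects at
random. The $i$th term of $\Theta_n$ vanishes if subject $i$ is deleted, becomes
$\chi_i/r_i$ if one of the $r_i$ subjects is deleted, and is otherwise
unchanged. Its mean is thus at most
\[
\chi_i\Bigl\{\frac1n+\frac{n-1-r_i}{n(1+r_i)}\Bigr\}=\frac{\chi_i}{1+r_i}.
\]
By exchangeability, $\Theta_m,\Theta_{m-1},\dots,\Theta_1$ is a nonnegative
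supermartingale for every $m$. The maximal inequality and \eqref{theta} give
$P(\sup_n\Theta_n>x)\le1/(\kappa\beta x)$, so $\sup_n\Theta_n<\infty$ almost
surely.

\paragraph{The identity.}
The only obstacle is an empty risk set [see Keiding and Gill (1990)]. The
probability that some censoring in $J$ empties the risk set is at most
$E\{\chi_1n(1-p)^{n-1}\}$. This tends to zero by dominated convergence, using
$n(1-p)^{n-1}\le1/p$ and \eqref{theta}. So with probability tending to one,
$R(t_1)>0$ and the risk set can be emptied only by a failure, which sends
$\hat S$ to zero. On this event $\hat kR=\hat S$ throughout $J$. In particular
$\hat S(t)=0$ for $\max_iX_i<t<t_2$, and $\hat D=1$. Integration by parts over
$[t_1,t)$ then gives \eqref{id} as before. Since \eqref{id} was used only to
show that $\rho_n=o_p(1)$, the proof is complete. \qed

\end{document}
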